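# Stability Boundaries of Stochastic Gradient Descent under Smoothness in Quadratic Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent on convex losses whose gradients are $L$-Lipschitz in quadratic mean and have bounded variance at a minimizer, without strong convexity. For every deterministic learning rate sequence $(\gamma_n)$, we determine up to universal constants the worst-case error, in a Hilbert space, of the best estimator computed from the run. Some estimator is consistent on all such problems if and only if $\sum_n \gamma_n/\prod_{k\leqslant n}(1+L^2\gamma_k^2)=\infty$. For $\gamma_n=C/\sqrt n$, this means $LC\leqslant 1/\sqrt2$, and below this threshold the optimal rate is $n^{L^2C^2-1/2}$. On a fixed finite-dimensional problem with i.i.d. linear-prediction losses and a bounded set of minimizers, the boundary moves to an iterated logarithm. With $\gamma_n=Cn^{-1/2}(\log\log n)^\beta$, the excess risk of the averaged iterate tends to zero almost surely for every $C$ if $0\leqslant\beta<1/2$, whereas the iterates may explode if $\beta>1/2$.

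## 1 Introduction

The classical theory of stochastic approximation asks for learning rates with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$ [2, 3, 4, 5]. The usual choice for convex learning problems, $\gamma_n=C/\sqrt n$, violates the second condition.

Bach and Moulines [1] analyzed such slow decays without bounding the noise uniformly. They distinguished two assumptions: gradients may be Lipschitz in quadratic mean, or almost surely. Their Theorems 1, 4 and 6 contain factors of order $\exp(cL^2\sum_{k\leqslant n}\gamma_k^2)$. For $\gamma_n=C/\sqrt n$ and no strong convexity, their bound for the averaged iterate is of order $n^{2L^2C^2-1/2}$, and their bound for the last iterate vanishes only if $LC<1/4$.

Under almost sure smoothness, such restrictions are now known to be unnecessary, because the gradients are co-coercive [6, 7, 8]. Under smoothness in quadratic mean, the usual remedies are to take square-summable steps, to tune them to the horizon, or to anchor the recursion [4, 9, 10]. We ask what happens to the unmodified recursion. Our contributions are as follows:

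- For every deterministic learning rate sequence, we give matching upper and lower bounds in a Hilbert space. The lower bound applies to every estimator computed from the run. This replaces the two classical conditions by one that is necessary and sufficient (Sections 3.1 and 3.2).
- We construct one infinite-dimensional least-squares problem on which, for $\gamma_n=C/\sqrt n$, the risk diverges almost surely whenever $LC>1/\sqrt2$ (Section 3.3).
- For i.i.d. linear prediction in finite dimension with a bounded set of minimizers, we show that the critical learning rate is $n^{-1/2}(\log\log n)^{1/2}$, in the sense that the last exponent is exact. On the real line, we locate the boundary up to a constant factor (Section 4).

**Notation.** $\mathcal H$ is a separable Hilbert space, $f'$ is the gradient of $f$, and "w.p.1" stands for "with probability one".

## 2 Problem set-up

Given random functions $f_n:\mathcal H\to\mathbb R$, a deterministic $\theta_0$ and deterministic $\gamma_n>0$, let
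$$\theta_n=\theta_{n-1}-\gamma_nf_n'(\theta_{n-1}),\qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k .$$
We use the following assumptions from [1], where (H3) appears as (H4) and (H8).

**(H1)** The sequence $(f_n)$ is adapted to a filtration $(\mathcal F_n)$, and $\mathbb E(f_n'(\theta)|\mathcal F_{n-1})=f'(\theta)$ for all $\theta$.

**(H2)** Each $f_n$ is convex and differentiable w.p.1, and for all $\theta,\vartheta$,
$$\mathbb E(\|f_n'(\theta)-f_n'(\vartheta)\|^2|\mathcal F_{n-1})\leqslant L^2\|\theta-\vartheta\|^2 .$$

**(H3)** The function $f$ has a minimizer $\theta^*$, and $\mathbb E(\|f_n'(\theta^*)\|^2|\mathcal F_{n-1})\leqslant\sigma^2$.

Then $f$ is convex and $f'$ is $L$-Lipschitz. We write $f^*=f(\theta^*)$, and say that the problem has *size* $D$ if $\|\theta_0-\theta^*\|^2+\sigma^2/L^2\leqslant D^2$. Assumption (H2) does not require the Lipschitz constant of $f_n'$ to be square-integrable, and our examples use this freedom.

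An *output rule* at horizon $n$ is a measurable, possibly randomized, function of $\theta_0$ and of $(f_k(\theta_{k-1}),f_k'(\theta_{k-1}))_{k\leqslant n}$. It may depend on $L$, $D$ and $(\gamma_k)$. The last iterate, all averages and all data-dependent stopping rules are examples. Our bounds involve
$$P_n=\prod_{k=1}^n(1+L^2\gamma_k^2),\qquad S_n=\frac1L+\sum_{k=1}^n\frac{\gamma_k}{P_k}.$$

**Conventions for the proofs.** We take $L=1$, by replacing $(f_n,\gamma_n)$ with $(f_n/L,L\gamma_n)$, and $f^*=0$. Except in Theorem 2, we take $\theta^*=0$. Besides textbook martingale results [17], we use two facts about a nonnegative adapted sequence $(V_n)$.

First, suppose that $\mathbb E(V_n|\mathcal F_{n-1})\leqslant V_{n-1}+b_n$ on $\{V_{n-1}\leqslant a\}$, with deterministic $b_n\geqslant0$. Optional stopping gives
$$\mathbb P\Big(\sup_{n\geqslant m}V_n>a\,\Big|\,\mathcal F_m\Big)\leqslant\frac1a\Big(V_m+\sum_{n>m}b_n\Big).\tag{1}$$
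Second, suppose that $\mathbb E(V_n|\mathcal F_{n-1})\leqslant V_{n-1}-a_n+b_n$, with $a_n,b_n\geqslant0$ predictable and $\sum b_n<\infty$ w.p.1. Then $\sum a_n<\infty$ w.p.1, by the Robbins-Siegmund theorem [5].

## 3 Hilbert spaces

### 3.1 Upper bounds

**Theorem 1 (Discounted averaging)** *Assume* (**H1,H2,H3**) *with size $D$. For any learning rates,*
$$\sum_{k\geqslant1}\frac{\gamma_k}{P_k}\,\mathbb E[f(\theta_{k-1})-f^*]\leqslant9D^2.\tag{2}$$
*The average $\tilde\theta_n=S_n^{-1}\big(\theta_0/L+\sum_{k=1}^n\gamma_k\theta_{k-1}/P_k\big)$ satisfies $\mathbb Ef(\tilde\theta_n)-f^*\leqslant10D^2/S_n$. If $(\gamma_n)$ is nonincreasing, then $\mathbb Ef(\bar\theta_n)-f^*\leqslant9D^2P_n/(n\gamma_n)$.*

**Proof.** Let $\delta_k=\mathbb E\|\theta_k\|^2$. By convexity and Minkowski's inequality,
$$\delta_k\leqslant\delta_{k-1}-2\gamma_k\mathbb Ef(\theta_{k-1})+\gamma_k^2(\delta_{k-1}^{1/2}+\sigma)^2 .$$
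We have $\gamma_k^2/P_k=P_{k-1}^{-1}-P_k^{-1}$, and therefore $\gamma_k^2P_{k-1}^{1/2}/P_k\leqslant2(P_{k-1}^{-1/2}-P_k^{-1/2})$. Let $A=\max_{k\leqslant n}\delta_k/P_k$. Dividing the recursion by $P_k$ and summing gives, for $m\leqslant n$,
$$\frac{\delta_m}{P_m}+2\sum_{k=1}^m\frac{\gamma_k}{P_k}\mathbb Ef(\theta_{k-1})\leqslant\delta_0+\sigma^2+4\sigma\sqrt A\leqslant D^2+4D\sqrt A .$$
Hence $\sqrt A\leqslant(2+\sqrt5)D$, and the right-hand side is at most $18D^2$. This proves Eq. (2). The other claims follow from Jensen's inequality, using respectively $f(\theta_0)\leqslant D^2/2$ and the monotonicity of $\gamma_k/P_k$. ∎

**Related work.** Discounting by $P_k$ is classical [5], and similar weights appear in [11]. The point of Theorem 1 is to keep the coefficient of $L^2\gamma_k^2$ equal to one, which the next theorem shows to be exact.

### 3.2 A lower bound for all output rules

**Theorem 2 (All learning rates, all output rules)** *Let $1\leqslant n\leqslant\infty$, with $S_n<\infty$. There are two problems of size $D$ satisfying* (**H1,H2,H3**)*, with independent losses and $\sigma=0$, such that:*

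*(a) On both problems, with probability at least $0.9$, every iterate up to time $n$ satisfies $f(\theta_k)-f^*\geqslant2^{-10}D^2/S_n$.*

*(b) Every output rule $\hat\theta$ at horizon $n$ satisfies $f(\hat\theta)-f^*\geqslant2^{-13}D^2/S_n$ with probability at least $0.45$ on one of the two problems.*

*The losses can be taken i.i.d. if $n<\infty$ or if $\sum\gamma_k^4<\infty$.*

**Proof.** Set $\gamma_0=1$ and $P_0=1$, so that $S:=S_n=\sum_{j=0}^n\gamma_j/P_j$. Let
$$\Gamma_k=\sum_{j=0}^k\gamma_j,\qquad\lambda_j=\frac1{32\Gamma_j},\qquad\varepsilon=\frac{2^{-12}D^2}{S}.$$
The indices $j,k$ are finite and at most $n$. There will be one block of coordinates for each $j$.

*Step 1: switches.* When $n=\infty$, each loss must perturb only finitely many blocks. We use independent variables $\eta_{k,c}\in[0,2^c]$, for $k\geqslant1$ and $c\geqslant0$, with $\mathbb E\eta_{k,c}^2\leqslant1$. For each $k$, finitely many of them will be nonzero w.p.1. We need constants $\kappa_c\geqslant1$, with $\kappa_0=1$, such that with probability at least $0.95$,
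$$\prod_{l=1}^k(1+\gamma_l^2\eta_{l,c}^2)\geqslant P_k/\kappa_c\quad\text{for all }k,c.\tag{3}$$
In general, take $\eta_{k,c}=1_{k>c}$ and $\kappa_c=P_c$.

If $\sum\gamma_k^4<\infty$, let instead $\eta_{k,c}^2$ equal $2^c$ with probability $2^{-c}$, and zero otherwise. Then
$$\log\frac{1+\gamma_l^2\eta_{l,c}^2}{1+\gamma_l^2}\geqslant\gamma_l^2(\eta_{l,c}^2-1)-4^c\gamma_l^4 .$$
The series of the right-hand sides converges w.p.1. Choosing each $\kappa_c$, $c\geqslant1$, large enough therefore gives Eq. (3).

Now choose $0=n_0<n_1<\cdots$ with $\kappa_c\sum_{j\geqslant n_c}\gamma_j/P_j\leqslant2^{-c}$ for $c\geqslant1$. Set $c(j)=c$ for $n_c\leqslant j<n_{c+1}$. When $n<\infty$, simply take $c(j)=0$, $\eta_{k,0}=1$ and $\kappa_0=1$. In all cases,
$$m_j:=\frac{D^2}{4S}\,\frac{\kappa_{c(j)}\gamma_j}{P_j}\quad\text{satisfies}\quad\sum_jm_j\leqslant\frac{D^2(S+1)}{4S}\leqslant\frac{D^2}2 .$$

*Step 2: objectives.* Write $\theta=(s,v)$, with $s\in\mathbb R$ and $v=(v_j)\in\bigoplus_j\mathbb R^{d_j}$. The dimensions $d_j$ are chosen in Step 4. Let $q(v)=\sum_j\lambda_j\|v_j\|^2$. Let $\chi$ vanish on $\mathbb R_-$, with $\chi'(t)=\min(t,1)$ on $\mathbb R_+$. Define
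$$f^\pm(s,v)=q(v)+\varepsilon\,\chi\Big(2\mp s\sqrt{\lambda_0/\varepsilon}-\sqrt{1+q(v)/\varepsilon}\Big).$$
The map $w\mapsto\sqrt{1+\|w\|^2}$ is 1-Lipschitz with Hessian between $0$ and $I$, and $\chi',\chi''\in[0,1]$. Thus, along any line with direction $(a,u)$, the second derivative of $f^\pm$ lies a.e. between $q(u)$ and $2\lambda_0a^2+4q(u)$. In particular, $f^\pm$ is convex with a 1-Lipschitz gradient. By co-coercivity, if $\theta-\vartheta=(a,u)$, then
$$\|(f^\pm)'(\theta)-(f^\pm)'(\vartheta)\|^2\leqslant\langle(f^\pm)'(\theta)-(f^\pm)'(\vartheta),\theta-\vartheta\rangle\leqslant a^2+4q(u).\tag{4}$$

We need three further properties.

- The minimum of $f^\pm$ is zero, attained at $\theta^*_\pm=(\pm\sqrt{32\varepsilon},0)$.
- Both functions equal $q$ near any point $(0,v)$ with $q(v)\geqslant4\varepsilon$.
- Everywhere, $\max(f^+,f^-)\geqslant\varepsilon/2$. Indeed, this maximum is at least $f^+(0,v)$, which is convex and even in $v$, hence at least $\varepsilon\chi(1)$.

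Start from $s=0$, with every coordinate of $v_j$ equal to $\sqrt{m_j/d_j}$. Then $\|\theta_0-\theta_\pm^*\|\leqslant D$.

*Step 3: losses.* Let the variables $\zeta_{k,j,i}$ be independent of each other and of the switches. Give them a two-point law depending only on $j$, with mean zero, variance $1-4\lambda_j$ and lower value $-2^{-c(j)}\lambda_j$. Set
$$f_k^\pm(s,v)=f^\pm(s,v)+\frac12\sum_j\eta_{k,c(j)}\sum_{i=1}^{d_j}\zeta_{k,j,i}\,v_{j,i}^2 .$$
The added sum has finitely many terms w.p.1. Its second derivative in the direction $(a,u)$ is at least $-q(u)$, so $f_k^\pm$ is convex. Its gradient is centered and vanishes at $\theta^*_\pm$. It adds at most $\sum_j(1-4\lambda_j)\|u_j\|^2$ to the mean square in Eq. (4). Hence (H1,H2,H3) hold with $L=1$ and $\sigma=0$.

*Step 4: the run.* Consider the linear recursion, from the same starting point,
$$v_{j,i}^{(k)}=\big(1-2\gamma_k\lambda_j-\gamma_k\eta_{k,c(j)}\zeta_{k,j,i}\big)v_{j,i}^{(k-1)} .$$
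Condition on switches satisfying Eq. (3). Fix $j$, and consider only those $k$ with $\Gamma_k\leqslant2\Gamma_j$, so that $4\lambda_j\Gamma_k\leqslant1/4$. The mean of $\|v_j^{(k)}\|^2/m_j$ is
$$\mu_k=\prod_{l=1}^k\big[(1-2\gamma_l\lambda_j)^2+(1-4\lambda_j)\gamma_l^2\eta_{l,c(j)}^2\big].$$
By Bernoulli's inequality, the $l$-th factor is at least $(1-4\gamma_l\lambda_j)(1+\gamma_l^2\eta_{l,c(j)}^2)^{1-4\lambda_j}$. Since $1+\gamma^2\leqslant e^\gamma$ for $\gamma\geqslant0$, we also have $P_k^{4\lambda_j}\leqslant e^{1/4}$. Therefore
$$\mu_k\geqslant\tfrac34e^{-1/4}P_k/\kappa_{c(j)}\geqslant P_k/(2\kappa_{c(j)}).$$

The process $\|v_j^{(k)}\|^2/(m_j\mu_k)$ is an average of $d_j$ independent martingales with mean one. As $\Gamma_k\leqslant2\Gamma_j$, these are bounded by a constant independent of $k$, of $d_j$ and of the switches. By Doob's inequality, their average falls below $1/2$ at some such $k$ with probability $O(1/d_j)$. Choose the $d_j$ so that these probabilities sum to at most $0.05$.

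With probability at least $0.9$, we thus have $\|v_j^{(k)}\|^2\geqslant D^2\gamma_j/(16S)$ whenever $j\leqslant k$ and $\Gamma_j\geqslant\Gamma_k/2$. For a given $k$, the corresponding $\gamma_j$ sum to at least $\Gamma_k/2$. So, for all $k$,
$$q(v^{(k)})\geqslant\frac1{32\Gamma_k}\cdot\frac{D^2}{16S}\cdot\frac{\Gamma_k}2=4\varepsilon .$$
On this event, by induction, both runs equal $(0,v^{(k)})$ and observe the same values and gradients. This proves (a). An output rule then returns the same point on both problems, and this point has error at least $\varepsilon/2$ on one of them. This proves (b). ∎

**Corollary 1 (Exact learning rate condition)** *Let $\mathcal H=\ell^2$, and fix $L$ and $(\gamma_n)$. Over problems of size $D$ satisfying* (**H1,H2,H3**)*,*
$$\frac{2^{-15}D^2}{S_n}\leqslant\inf_{\text{output rules}}\ \sup_{\text{problems}}\ \mathbb E[f(\hat\theta_n)-f^*]\leqslant\frac{10D^2}{S_n}.$$
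*Moreover, the following are equivalent:*

*(i) $\sum_n\gamma_n/P_n=\infty$.*

*(ii) On every problem, $\liminf f(\theta_n)=f^*$ w.p.1.*

*(iii) Some sequence of output rules satisfies $f(\hat\theta_n)\to f^*$ in probability on every problem.*

**Proof.** The bounds combine Theorems 1 and 2. Under (i), Eq. (2) gives (ii), and $\tilde\theta_n$ gives (iii). If (i) fails, Theorem 2 with $n=\infty$ contradicts (ii) and (iii). ∎

**Behavior for $\gamma_n=C/\sqrt n$.** Here $P_n$ is of order $n^{L^2C^2}$. If $LC<1/\sqrt2$, the optimal rate is $n^{L^2C^2-1/2}$, and Polyak-Ruppert averaging attains it. If $LC=1/\sqrt2$, the optimal rate is $1/\log n$. If $LC>1/\sqrt2$, no output rule is consistent on all i.i.d. problems, even when all losses share a minimizer.

**Related work.** Bach and Moulines [1] noted that their mean-square recursion is tight, up to constants, for quadratics. This leaves open whether the growth comes from rare events, and whether another output avoids it. An exponential transient caused by large initial steps is established in [12]. Wu [13, Proposition 9.5] gives pathwise divergence under a moment Lipschitz condition, with a constant step and nonconvex losses. Under bounded variance, Grimmer and Shen [14] find the exact worst case of the last iterate. Altering a function away from the queried points is a standard idea [15], applied to stochastic gradient descent in [16].

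### 3.3 Least-squares regression

The problems of Theorem 2 depend on the learning rates. For $\gamma_n=C/\sqrt n$, one problem exhibits the exponent for every $C$.

**Theorem 3 (A single least-squares problem)** *There are i.i.d. losses $f_n(\theta)=\frac12\langle x_n,\theta\rangle^2$ on $\ell^2$, satisfying* (**H1,H2,H3**) *with a unique minimizer, and a point $\theta_0$, such that for every $C>0$ and $\gamma_n=C/\sqrt n$, w.p.1,*
$$f(\theta_n)\geqslant n^{L^2C^2-1/2-o(1)},\qquad\frac1n\sum_{k<n}f(\theta_k)=n^{L^2C^2-1/2+o(1)} .$$

**Proof.** Split $\ell^2$ into blocks of dimensions $d_j=\lceil4^{j-1}/j^2\rceil$, $j\geqslant1$. The numbers $\pi_j=4^{-j}d_j\geqslant1/(4j^2)$ sum to less than one. With probability $\pi_j$, draw $x_n$ uniformly from the sphere of radius $2^{j/2}$ in block $j$. With the remaining probability, let $x_n=0$. Then $\mathbb E[\|x_n\|^2x_n\otimes x_n]=I$, which gives (H2), and $f$ has curvature $2^{-j}$ on block $j$. Let block $j$ of $\theta_0$ have norm $1/j$.

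Let $N_j=\lfloor C^24^{j-1}\rfloor$. Step $k\leqslant N_j$ multiplies the squared norm of block $j$ by $1+X_k$, where
$$X_k=(4^j\gamma_k^2-2^{j+1}\gamma_k)B_k\geqslant0 .$$
Here $B_k$ is the squared cosine between $x_k$ and that block of $\theta_{k-1}$, or zero if the block is not drawn. By rotation invariance the $B_k$ are i.i.d., with $\mathbb EB_k=4^{-j}$ and $\mathbb EB_k^2\leqslant3\pi_j/d_j^2$. Thus $\mathbb EX_k=\gamma_k^2-2^{1-j}\gamma_k$ and $\mathbb EX_k^2\leqslant12j^2\gamma_k^4$.

Let $Y_j=\sum_{j^2<k\leqslant N_{j-1}}\log(1+X_k)$. Since $x-x^2/2\leqslant\log(1+x)\leqslant x$ for $x\geqslant0$, it has mean at least $C^2\log N_j-O(\log j)$ and variance $O(1)$. By Chebyshev's inequality and the Borel-Cantelli lemma, $Y_j\geqslant C^2\log N_j-j^{2/3}$ for all large $j$, w.p.1.

For $N_{j-1}<n\leqslant N_j$, we get $f(\theta_n)\geqslant2^{-j-1}j^{-2}e^{Y_j}\geqslant n^{C^2-1/2-o(1)}$. This gives both lower bounds. By Eq. (2), $\sum_{k<n}f(\theta_k)=O(P_n/\gamma_n)$ w.p.1, which is the upper bound. ∎

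## 4 Finite dimension

We now fix a finite-dimensional problem of the following kind.

**(H4)** $\mathcal H=\mathbb R^d$, the set of minimizers of $f$ is bounded, and $f_n(\theta)=\ell_n(\langle x_n,\theta\rangle)$ for i.i.d. pairs $(\ell_n,x_n)$, with $\ell_n$ convex and differentiable.

For $d=1$, every convex differentiable loss has this form. We use the natural filtration, and learning rates such that
$$\gamma_n=Cn^{-1/2}(\log\log n)^\beta\quad\text{for all large }n,\qquad\beta\geqslant0.\tag{5}$$

Heuristically, a convex loss pushes the iterate outwards only by overshooting. At a given radius, the expected number of overshoots up to time $n$ is at most of order $L^2n\gamma_n^2$. Each scale thus traps the iterate with probability about $\exp(-cL^2n\gamma_n^2)$, and an escaping iterate crosses about $\log n$ scales. These effects balance at $\beta=1/2$.

### 4.1 Convergence below the iterated logarithm

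**Theorem 4 (Finite dimension, convergence)** *Assume* (**H1,H2,H3,H4**) *and Eq. (5). Suppose that either (A) $\beta<1/2$, with any $d$ and any $C$, or (B) $\beta=1/2$, $d=1$ and $LC\leqslant1$. Then, w.p.1,*
$$f(\bar\theta_n)-f^*\leqslant\frac1n\sum_{k<n}f(\theta_k)-f^*=o\Big(\frac{(\log n)^2}{\sqrt n}\Big).$$

**Proof.** *Step 1: reduction.* Let $Y_n=\gamma_{n+1}^2\|\theta_n\|^2$. We show that it suffices to prove $\liminf Y_n=0$ w.p.1.

Since $f$ is convex with a bounded set of minimizers, there are $c,r_0>0$ with $f(\theta)\geqslant c\|\theta\|$ for $\|\theta\|\geqslant r_0$. We always have
$$\mathbb E(\|\theta_n\|^2|\mathcal F_{n-1})\leqslant\|\theta_{n-1}\|^2-2\gamma_nf(\theta_{n-1})+2\gamma_n^2(\|\theta_{n-1}\|^2+\sigma^2).$$
On $\{Y_{n-1}\leqslant c^2/4\}$, with $b=2(r_0^2+\sigma^2)$, this implies
$$\mathbb E(\|\theta_n\|^2|\mathcal F_{n-1})\leqslant\|\theta_{n-1}\|^2-\gamma_nf(\theta_{n-1})+b\gamma_n^2.\tag{6}$$
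Let $E$ be the event that $Y_n>c^2/4$ infinitely often. The learning rates eventually decrease, so Eqs. (1) and (6) give, for large $m$,
$$\mathbb P(E|\mathcal F_m)\leqslant4c^{-2}\Big(Y_m+b\sum_{n>m}\gamma_n^4\Big).$$
If $\liminf Y_m=0$ w.p.1, Lévy's zero-one law yields $\mathbb P(E)=0$, so Eq. (6) fails only finitely often. Applying the Robbins-Siegmund theorem to $\|\theta_n\|^2/(\log n)^2$ gives $\sum_n\gamma_nf(\theta_{n-1})/(\log n)^2<\infty$ w.p.1. Kronecker's lemma and Jensen's inequality then give the theorem.

*Step 2: overshoots.* Fix an integer $T\geqslant1$, and let
$$r=T^{1/3},\qquad\rho=0.99r,\qquad W(\theta)=(\|\theta\|-\rho)_+^2,\qquad N=N(T)=\max_{n\leqslant T}n\gamma_n^2 .$$
For $n\leqslant T$, the inequality $\gamma_nZ>1$ implies $n<NZ^2$. Hence every random variable $Z\geqslant0$ satisfies
$$\sum_{n\leqslant T}\mathbb P(\gamma_nZ>1)\leqslant N\,\mathbb EZ^2.\tag{7}$$

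We may assume $\|x_n\|=1$. Write $f_n'(\theta)=\xi_n+h_n(\theta)$, with $\xi_n=f_n'(0)$. Then $h_n(\theta)=\psi_n(\langle x_n,\theta\rangle)x_n$, where $\psi_n$ is nondecreasing and $\psi_n(0)=0$. For $s>0$, let $G_n(s)=\max(\psi_n(s),-\psi_n(-s))/s$. Some coordinate of $x_n$ has magnitude at least $d^{-1/2}$. So $sG_n(s)\leqslant\max_{i,\pm}\|h_n(\pm s\sqrt d\,e_i)\|$, where $(e_i)$ is the canonical basis, and (H2) gives $\mathbb EG_n(s)^2\leqslant2d^2$.

We claim that there are nonnegative variables $Z_n$ and $R_n$, depending only on $(\ell_n,x_n)$, with the following properties. The $Z_n$ are i.i.d. with $\mathbb EZ_n^2\leqslant\nu$, we have $\sum_{n\leqslant T}\mathbb ER_n\leqslant10^{-5}$, and on $A_n=\{\gamma_nZ_n\leqslant1\}$,
$$W(\theta-\gamma_nh_n(\theta))\leqslant W(\theta)+r^2R_n\quad\text{whenever }\|\theta\|\leqslant r.\tag{8}$$
Here $\nu=O(\log(2+N))$ in case (A), and $\nu=0.98$ in case (B).

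In case (A), let $J\geqslant0$ be the least integer with $2d^2N4^{-J}\leqslant10^{-5}$. Set
$$Z_n=\sup_{i\geqslant0}2^{-(i-J)_+/2}G_n(2^{-i}r),\qquad R_n=\sum_{i>J}2^{-i-J}1_{\gamma_nG_n(2^{-i}r)>1}.$$
Then $\nu=2d^2(J+2)$ is valid, and Eq. (7) bounds $\sum\mathbb ER_n$ as required.

To check Eq. (8), let $u=\langle x_n,\theta\rangle$; the case $u=0$ is trivial. Choose $s=2^{-i}r$ with $s/2<|u|\leqslant s$. The squared norm changes by
$$\gamma_n|\psi_n(u)|\,\big(\gamma_n|\psi_n(u)|-2|u|\big).$$
This is nonpositive if $\gamma_nG_n(s)\leqslant1$. Otherwise, on $A_n$, we have $i>J$ and the change is at most $2^{i-J}s^2=2^{-i-J}r^2$. Since $W(y)-W(\theta)\leqslant(\|y\|^2-\|\theta\|^2)_+$, Eq. (8) follows.

In case (B), set $R_n=0$ and $Z_n=\sup_{|\theta|\leqslant r}|h_n(\theta)|/(|\theta|+\rho)$. On $A_n$, we have $|\theta-\gamma_nh_n(\theta)|\leqslant\max(|\theta|,\rho)$, which gives Eq. (8). For any partition $(u_i)$ of $[0,r]$, the supremum over $[0,r]$ is at most $\sum_i(h_n(u_{i+1})-h_n(u_i))/(u_i+\rho)$. By Minkowski's inequality and (H2), after refining the partition, its root mean square is at most $\log(1+r/\rho)<0.7$. The same holds on $[-r,0]$, so $\mathbb EZ_n^2\leqslant0.98$.

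*Step 3: one trial.* Suppose that $m<T$, $\|\theta_m\|\leqslant\rho$, and $\gamma_n^2\nu\leqslant0.01$ for all $n>m$. We show that, when $T$ exceeds a deterministic constant,
$$\mathbb P\Big(\max_{m\leqslant n\leqslant T}\|\theta_n\|\leqslant r\,\Big|\,\mathcal F_m\Big)\geqslant\tfrac12e^{-1.01N\nu}.\tag{9}$$
We have $\mathbb P(A_n^c)\leqslant\gamma_n^2\nu\leqslant0.01$. By independence and Eq. (7), the event $A=\bigcap_{m<n\leqslant T}A_n$ has probability at least $e^{-1.01N\nu}$. Given $A$, the losses remain independent. Also, $\|\mathbb E\xi_n1_{A_n}\|=\|\mathbb E\xi_n1_{A_n^c}\|\leqslant\sigma\gamma_n\sqrt\nu$.

The gradient of $W$ is 2-Lipschitz. So, on $A_n$, if $\theta=\theta_{n-1}$ has norm at most $r$,
$$W(\theta_n)\leqslant W(\theta)+r^2R_n-\gamma_n\langle W'(\theta),\xi_n\rangle+\gamma_n^2\big(2\|h_n(\theta)\|\|\xi_n\|+\|\xi_n\|^2\big).$$
Given $A$ and the past, the mean increment of $W$ is therefore at most
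$$2r^2\,\mathbb ER_n+2\gamma_n^2(2r\sigma\sqrt\nu+2r\sigma+\sigma^2).$$
Since $\sum_{n\leqslant T}\gamma_n^2\leqslant N(1+\log T)$, these bounds sum to at most $(2\cdot10^{-5}+o(1))r^2$ as $T\to\infty$. Moreover, $W(\theta_m)=0$, and $W(\theta)\leqslant10^{-4}r^2$ exactly when $\|\theta\|\leqslant r$. Applying Eq. (1) up to time $T$, conditionally on $A$, proves Eq. (9).

*Step 4: repeated trials.* Let $m_1=1$. Let $T_k$ be the least integer above $m_k$ with $0.99T_k^{1/3}\geqslant\|\theta_{m_k}\|$, and set $r_k=T_k^{1/3}$. Let $m_{k+1}$ be the first $n>m_k$ such that $\|\theta_n\|>r_k$ or $n=T_k$. Trial $k$ *succeeds* if $\|\theta_{m_{k+1}}\|\leqslant r_k$. In that case $Y_{T_k}\leqslant\gamma_{T_k+1}^2T_k^{2/3}$. As $T_k>m_k\geqslant k$, it suffices to show that infinitely many trials succeed.

During trial $k$, we have $\|f_n'(\theta_{n-1})\|\leqslant r_k(G_n(r_k)+\|\xi_n\|)$. By Eq. (7), the conditional probability that some step of this trial is longer than $r_kk\sqrt{N(T_k)}$ is at most $2(2d^2+\sigma^2)/k^2$. Hence, w.p.1, for all large $k$,
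$$T_{k+1}\leqslant3T_k\big(1+k\sqrt{N(T_k)}\big)^3 .$$
Let $y_k=\log T_k\geqslant\log k$. Then $y_{k+1}\leqslant y_k+O(\log k+\log\log y_k)$. This first gives $y_{k+1}=O(y_k)$, hence $\log\log y_k=O(\log k)$, and then $y_k=O(k\log k)$. Therefore
$$N(T_k)\leqslant(1+o(1))C^2(\log k)^{2\beta}+O(1).$$
The conditions of Step 3 thus hold for all large $k$. In both cases (A) and (B), we eventually have $1.01N\nu\leqslant0.99\log k$. By Eq. (9), the conditional success probabilities have an infinite sum. The conditional Borel-Cantelli lemma concludes the proof. ∎

**Role of the dimension.** The problem of Theorem 3 meets every requirement of (H4) except finite dimension. For $\gamma_n=C/\sqrt n$, its time-averaged risk is $n^{L^2C^2-1/2+o(1)}$. Under (H4), it is at most $n^{-1/2+o(1)}$ for every $C$.

### 4.2 Explosion above the iterated logarithm

**Theorem 5 (Finite dimension, explosion)** *Assume Eq. (5) with $\beta>1/2$, or with $\beta=1/2$ and $LC\geqslant200$. Alternatively, let $\gamma_n=Cn^{-\alpha}$ with $\alpha\in(0,1/2)$. There is a problem on $\mathbb R$ satisfying* (**H1,H2,H3,H4**)*, with $\sigma=0$ and $f$ strictly convex, such that*
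$$\lim_{|\theta_0|\to\infty}\mathbb P\big(|\theta_n|/n^p\to\infty\text{ for every }p\big)=1 .$$

**Proof.** *Step 1: losses.* Define $\Psi$ on $[2,\infty)$ by $\Psi(2)=0$, with $\Psi'(z)=4\log z$ under Eq. (5), and $\Psi'(z)=z^2$ when $\gamma_n=Cn^{-\alpha}$. Let $K=e^2$ on $[0,1]$ and $K(e^{\Psi(z)})=e^z$. Since $\Psi'\geqslant2$ and $\Psi'\to\infty$, for $w\in(0,1]$,
$$\sqrt w\leqslant K(wr)/K(r)\leqslant1,\qquad\lim_{r\to\infty}K(wr)/K(r)=1.\tag{10}$$
Draw independently $U_n$ uniform on $[0,1]$, and $B_n\geqslant0$ with $\mathbb P(B_n>u)=K(u)^{-2}$ for $u\geqslant0$. Define $f_n$ by $f_n(0)=0$ and
$$f_n'(\theta)=U_n\int_0^\theta K(|u|)1_{|u|<B_n}\,du .$$
These losses are convex and minimized at zero. Since $\mathbb Ef_n''(u)^2\leqslant1$, Minkowski's inequality gives (H2). Also, $f''(u)=1/(2K(|u|))>0$.

*Step 2: one iteration.* Let $\phi(\tau)=\mathbb E|1-\tau U_n|^{-1/2}$. It equals $2/(1+\sqrt{1-\tau})$ for $0\leqslant\tau\leqslant1$, and $2(1+\sqrt{\tau-1})/\tau$ for $\tau>1$. Thus $\phi(\tau)\leqslant1+2\tau$ for all $\tau\geqslant0$, and $\phi(\tau)\leqslant1/2$ for $\tau\geqslant25$.

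Given $|\theta_{n-1}|=r$, we have
$$\mathbb E(|\theta_n|^{-1/2}|\mathcal F_{n-1})=r^{-1/2}\,\mathbb E\phi(\tau),\qquad\tau=\frac{\gamma_n}r\int_0^{\min(r,B_n)}K(u)\,du .$$
Let $t=\gamma_nK(r)$. By Eq. (10), $\mathbb E\tau=\gamma_nr^{-1}\int_0^rdu/K(u)\leqslant2\gamma_n/K(r)$. Hence
$$\mathbb E\phi(\tau)\leqslant1+4\gamma_n/K(r)=1+4\gamma_n^2/t.\tag{11}$$

Suppose now that $40\leqslant t\leqslant40e$. On $\{B_n>r\}$, Eq. (10) gives $\tau\geqslant2t/3>25$. On the complement,
$$\mathbb E[\tau1_{B_n\leqslant r}]=\frac t{K(r)^2}\int_0^1\Big(\frac{K(r)}{K(wr)}-\frac{K(wr)}{K(r)}\Big)dw .$$
This integral tends to zero as $r\to\infty$, by Eq. (10) and dominated convergence. So, for large $r$ and with $c_0=1/36000$,
$$\mathbb E\phi(\tau)\leqslant1-\frac1{2K(r)^2}+2\mathbb E[\tau1_{B_n\leqslant r}]\leqslant1-\frac1{3K(r)^2}\leqslant1-c_0\gamma_n^2.\tag{12}$$

*Step 3: a moving barrier.* For large $n$, let $z_n=\log(40/\gamma_n)$ and $\rho_n=e^{\Psi(z_n)}$, so that $\gamma_nK(\rho_n)=40$. Then $\rho_n$ grows faster than every power of $n$. We claim that
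$$\tfrac12\log(\rho_{n+1}/\rho_n)\leqslant c_0\gamma_n^2\ \text{ for large }n,\qquad\sum_n\gamma_n^2e^{-\Psi'(z_n)/2}<\infty.\tag{13}$$
Under Eq. (5), we have $z_n\sim\frac12\log n$ and $z_{n+1}-z_n\leqslant1/(2n)$. The first quantity is then eventually at most $(\log\log n)/n\leqslant c_0\gamma_n^2$, and the series has terms $\gamma_n^2/z_n^2$. When $\gamma_n=Cn^{-\alpha}$, the first quantity is $O((\log n)^2/n)$, and the terms of the series decay faster than every power of $n$. This proves Eq. (13).

Let $V_n=(\rho_{n+1}/|\theta_n|)^{1/2}$. Suppose that $n$ is large and $V_{n-1}\leqslant1$, so that $r\geqslant\rho_n$ and $t\geqslant40$. If $t\leqslant40e$, Eqs. (12) and (13) give $\mathbb E(V_n|\mathcal F_{n-1})\leqslant V_{n-1}$. If $t>40e$, then $V_{n-1}\leqslant e^{-\Psi'(z_n)/2}$ by convexity of $\Psi$, and Eqs. (11) and (13) give $\mathbb E(V_n|\mathcal F_{n-1})\leqslant(1+\gamma_n^2)V_{n-1}$. In both cases,
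$$\mathbb E(V_n|\mathcal F_{n-1})\leqslant V_{n-1}+\gamma_n^2e^{-\Psi'(z_n)/2}.$$
Apply Eq. (1) from a large time $m$, and bound $\mathbb EV_m$ by Eq. (11):
$$\mathbb P\Big(\sup_{n\geqslant m}V_n>1\Big)\leqslant\Big(\frac{\rho_{m+1}}{|\theta_0|}\Big)^{1/2}\prod_{n\leqslant m}(1+4\gamma_n)+\sum_{n>m}\gamma_n^2e^{-\Psi'(z_n)/2}.$$
Outside this event, $|\theta_n|\geqslant\rho_{n+1}$ for all $n\geqslant m$. Let $|\theta_0|\to\infty$, and then $m\to\infty$. ∎

**Averaging.** Since $\theta_n=(n+1)\bar\theta_{n+1}-n\bar\theta_n$, the averaged iterates are unbounded on the explosion event.

**Initial condition and dimension.** Replacing $f_n(\theta)$ by $a^{-2}f_n(a\theta)$ preserves $L$. Any explosion probability below one can thus be reached from $|\theta_0|=1$. To obtain an example in $\mathbb R^d$, apply the losses to the first coordinate. When $B_n=0$, use instead half the square of a uniformly chosen other coordinate. This preserves all assumptions and the dynamics of the first coordinate.

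## 5 Conclusion

Under smoothness in quadratic mean, an exponential factor of the kind found in [1] is unavoidable. Its exact form is $P_n$, and no processing of the run removes it in the worst case. On a fixed finite-dimensional problem satisfying (H4), almost sure convergence survives up to an iterated logarithm beyond $n^{-1/2}$. Table 1 collects the results.

Three questions remain open. On the real line, we have only bracketed the critical value of $LC$ at $\beta=1/2$ between $1$ and $200$. For $d\geqslant2$, we do not know whether $\beta=1/2$ is stable for small $C$. We also do not know whether Theorem 4 extends beyond linear prediction when $d\geqslant2$.

| Learning rate | Hilbert space, best output rule | Fixed problem under (H4), averaging |
|---|---|---|
| $Cn^{-\alpha}$, $1/2<\alpha<1$ | $n^{\alpha-1}$ | converges |
| $Cn^{-1/2}$, $LC<1/\sqrt2$ | $n^{L^2C^2-1/2}$ | converges |
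| $Cn^{-1/2}$, $LC=1/\sqrt2$ | $1/\log n$ | converges |
| $Cn^{-1/2}$, $LC>1/\sqrt2$ | × | converges |
| Eq. (5), $0<\beta<1/2$ | × | converges |
| Eq. (5), $\beta=1/2$ | × | converges if $d=1$ and $LC\leqslant1$; × if $LC\geqslant200$ |
| Eq. (5), $\beta>1/2$, or $Cn^{-\alpha}$, $0<\alpha<1/2$ | × | × |

Table 1: Results under (H1,H2,H3). The middle column gives the exact order of the worst-case expected excess risk. The last column concerns almost sure convergence of $f(\bar\theta_n)$ to $f^*$. The symbol × means that convergence can fail.

## References

[1] F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In *Advances in Neural Information Processing Systems*, 2011.

[2] H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22, 1951.

[3] J. R. Blum. Approximation methods which converge with probability one. *Annals of Mathematical Statistics*, 25, 1954.

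[4] E. G. Gladyshev. On stochastic approximation. *Theory of Probability and its Applications*, 10, 1965.

[5] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[6] D. Needell, N. Srebro, and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *Mathematical Programming*, 155, 2016.

[7] G. Garrigos, D. Cortild, L. Ketels, and J. Peypouquet. Last-iterate complexity of SGD for convex and smooth stochastic problems. arXiv:2507.14122, 2025.

[8] K. K. Thomas Vaidyan, A. Alacaoglu, and M. P. Friedlander. Last-iterate convergence of stochastic gradient methods for unbounded problems. arXiv:2611.07334, 2026.

[9] G. Neu and N. Okolo. Dealing with unbounded gradients in stochastic saddle-point optimization. In *Proc. ICML*, 2024.

[10] A. Alacaoglu, Y. Malitsky, and S. J. Wright. Towards weaker variance assumptions for stochastic optimization. arXiv:2504.09951, 2025.

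[11] A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. *Transactions on Machine Learning Research*, 2023.

[12] J. Yang, X. Li, I. Fatkhullin, and N. He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. In *Advances in Neural Information Processing Systems*, 2023.

[13] W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments: finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499, 2026.

[14] B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

[15] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *Proc. ICML*, 2020.

[17] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, fifth edition, 2019.
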